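# Optimal exponential running times for discriminating genotype patterns under a Max-SAT hypothesis

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

**Motivation:** Yosef *et al.* (2007) introduced the discriminating pattern (DP) problem: find a set of feature states that maximizes the number of positive carriers minus the number of negative carriers. They proved it NP-hard and gave a heuristic. Their cohorts have few individuals and many features. We therefore ask for the best running time of the form $c^N\mathrm{poly}(N,M)$, for $N$ individuals and $M$ features.

**Results:** We determine the optimal base $c$, assuming that no single $\varepsilon>0$ allows Max-$k$-SAT to be solved in randomized time $O(2^{(1-\varepsilon)n})$ for all $k$. For exact solution it is the golden ratio. We also give it in closed form for every phenotype prevalence and every additive error $\delta N$, although the assumption concerns only exact optimization. Under the same assumption, we find the optimal base for the hypergeometric score, and for solving DP on a batch of randomly permuted phenotypes. The hard instances have superpolynomially many features, though at most $2^{\kappa N}$ for any chosen $\kappa>0$.

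## 1 INTRODUCTION

Association studies often record far more features than individuals. The genotype graph of Yosef *et al.* (2007), for example, has 72 patients and 1410 SNP states. Their method searches greedily over feature sets, guided by a $\pm1$ weight that stands in for the hypergeometric score. It then repeats the search on permuted phenotypes to assess significance. In such data one could search over sets of individuals instead, and obtain a guarantee. We study what that guarantee must cost.

Maximizing the weight is equivalent to maximizing agreement with a conjunction. This is NP-hard to approximate even when some conjunction is almost perfect (Feldman, 2006; Feldman *et al.*, 2012), but those reductions say nothing about the base of an exponential running time. On the algorithmic side, it suffices to examine closures of sets of positives (Garriga *et al.*, 2008), and work can be shared among permutations (Llinares-López *et al.*, 2015).

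The closest work on optimal bases is that of Esmer *et al.* (2022, 2023). They analyze an approximate form of exhaustive search and prove it optimal when the instance is hidden behind an oracle. Our sampling algorithm adapts theirs. Their lower bounds do not apply to DP, where the algorithm sees the entire genotype matrix.

Our main contribution is a matching lower bound for explicit matrices. It requires creating an approximation gap while losing only a factor arbitrarily close to 1 in the exponent. The gap-creating reduction of Guruswami *et al.* (2024), which works in a similar regime, does not preserve the exponent. We first encode a formula as a two-player game of almost the same length. We then turn the game into a random cohort in which a good pattern appears with exponentially small probability. The cost of waiting for this event complements the cost of the sampling algorithm exactly. To our knowledge, no optimal base was previously known for DP, exact or approximate.

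Section 2 states the results, Section 3 gives the algorithms, and Section 4 proves the lower bounds for a single phenotype. Appendix A constructs the game, and Appendix B treats permuted phenotypes.

## 2 PROBLEM DEFINITION

The input is a bipartite graph between a set $P$ of $N$ individuals and a set $F$ of $M$ features. A *phenotype* divides $P$ into a set $P^+$ of $p$ positives and a set $P^-$ of $q$ negatives. Its *prevalence* is $\rho=p/N$. A *pattern* is a possibly empty set $S\subseteq F$, and its *carriers* are the individuals adjacent to all of $S$.

A pattern with $a$ positive and $b$ negative carriers has *weight* $a-b$. Its *hypergeometric score* $\mathrm{HG}(a,b)$ is the probability that, in a random ordering of $P$, at most $b$ negatives precede the $a$-th positive, with $\mathrm{HG}(0,b)=1$. This is the usual one-sided tail probability. It is nonincreasing in $a$ and nondecreasing in $b$.

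**DEFINITION 1 (DP).** *Find a pattern of maximum weight. This weight is denoted* OPT.

Logarithms are binary, and $h$ is the binary entropy function. The notation $O^*$ hides factors polynomial in $N$ and $M$. Algorithms may be randomized, with success probability $2/3$.

**HYPOTHESIS M.** *There is no $\varepsilon>0$ such that, for every $k$, Max-$k$-SAT on $n$ variables can be solved in time $O(2^{(1-\varepsilon)n})$.*

A weighted version of this hypothesis was considered by Abboud *et al.* (2018). We do not use the Exponential Time Hypothesis or its strong form, since subexponential algorithms for 3-SAT were announced in 2026 (see MIT Hardness Group *et al.*, 2026). Max-$k$-SAT, which may have $\Theta(n^k)$ clauses, can now be solved in time $2^{(1-\varepsilon_k)n}$, but with a saving that depends on $k$ (Alman *et al.*, 2026; Fischer, 2026). We know of no refutation of Hypothesis M. Each of our lower bounds is an unconditional reduction that turns a faster pattern search into such a refutation.

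For $0<\rho<1$ and $0\le\delta<\min\{\rho,1-\rho\}$, define

$$A(\rho,\delta)=(\rho+\delta)\left[h\!\left(\min\left\{\frac12,\frac{1-\rho}{\rho+\delta}\right\}\right)-h\!\left(\frac{\delta}{\rho+\delta}\right)\right].$$

**THEOREM 1.** *Fix rational $\rho$ and $\delta$ in this range. At prevalence $\rho$, a pattern of weight at least $\mathrm{OPT}-\delta N$ can be found in time $O^*(2^{A(\rho,\delta)N})$. Under Hypothesis M, the constant $A(\rho,\delta)$ cannot be lowered.*

For larger $\delta$, the empty pattern or the pattern $F$ already suffices. Table 1 lists some values.

**Table 1.** Optimal base for balanced cohorts, under Hypothesis M

| $\delta$ | 0 | 0.01 | 0.05 | 0.1 | 0.25 |
|---|---|---|---|---|---|
| $2^{A(1/2,\delta)}$ | 1.414 | 1.356 | 1.238 | 1.157 | 1.043 |

**COROLLARY 1.** *DP can be solved deterministically in time $O^*(\varphi^N)$, where $\varphi=(1+\sqrt5)/2$. Under Hypothesis M, no smaller base works for all prevalences.*

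The hypergeometric score is more expensive when $\rho>2/3$.

**THEOREM 2.** *Fix a rational prevalence $0<\rho<1$. A pattern of minimum hypergeometric score can be found in time $O^*(2^{\rho N})$. Under Hypothesis M, the constant $\rho$ in the exponent cannot be lowered.*

A permutation test solves DP for many phenotypes on one graph. For $0\le\tau\le h(\rho)$, define

$$B(\rho,\tau)=\max_{\max\{0,2\rho-1\}\le x\le\rho}\ \min\{h(x),\ \tau+\rho h(x/\rho)\}.$$

**THEOREM 3.** *Fix rational $0<\rho<1$ and $0\le\tau\le h(\rho)$. Given a graph and $T=\lceil2^{\tau N}\rceil$ phenotypes of prevalence $\rho$, all $T$ optimal weights can be computed in time $O^*(2^{B(\rho,\tau)N})$. Under Hypothesis M, the constant $B(\rho,\tau)$ cannot be lowered. This holds even if only the graph is worst-case and the phenotypes are independent and uniformly random.*

Since $B(\rho,0)=A(\rho,0)$, a permuted phenotype costs as much as an adversarial one. For balanced cohorts, $B=\tau+1/2$ whenever $\tau\le h(1/4)-1/2$. Thus sharing work among permutations cannot improve the exponent until $T$ exceeds $1.24^N$.

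## 3 ALGORITHMIC APPROACH

For $X\subseteq P$, let $F(X)$ be the set of features shared by all of $X$, and let $\mathrm{cl}(X)$ be its set of carriers. If everyone in $X$ carries a pattern $S$, then $\mathrm{cl}(X)$ contains $X$ and consists of carriers of $S$.

### 3.1 A single phenotype

Put $D=\lfloor\delta N\rfloor$, and let

$$T_s=\binom ps\Big/\binom{s+D}{s}=\binom{p+D}{p-s}\Big/\binom{p+D}{D}.\tag{1}$$

The algorithm evaluates the patterns $\emptyset$ and $F$. For every $s$ with $\max\{0,p-q\}\le s\le p-D$, it also evaluates $F(X)$ for $\lceil NT_s\rceil$ random $s$-subsets $X$ of $P^+$. It returns the best pattern seen.

Suppose that an optimal pattern has $a$ positive and $b$ negative carriers, and put $s=a-D$. If $s<p-q$, the empty pattern has weight $p-q>\mathrm{OPT}-D$. If $s<0$, the pattern $F$ has weight at least $-b>\mathrm{OPT}-D$. Otherwise, a random $s$-subset consists of carriers of the optimal pattern with probability $1/T_s$. Such a subset yields weight at least $s-b=\mathrm{OPT}-D$. The algorithm therefore fails with probability at most $e^{-N}$.

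Since $p-s\le q$, the right side of (1) is $O^*(2^{A(\rho,\delta)N})$. This proves the upper bound in Theorem 1.

For $D=0$ we can enumerate the subsets instead. Their number is at most

$$\sum_{i\le q}\binom pi\le\sum_i\binom{N-i}{i}\le\varphi^N,$$

because the middle sum is the $(N+1)$-st Fibonacci number. Enumerating all subsets of $P^+$ gives the upper bound in Theorem 2, by the monotonicity of HG.

### 3.2 Many phenotypes

For $X\subseteq P^+$, the weight of $F(X)$ is at least $2|X|-|\mathrm{cl}(X)|$. This expression equals OPT when $X$ is the set of positive carriers of an optimal pattern, and then $|X|\ge\mathrm{OPT}\ge p-q$.

Let $V(Y)$ be the maximum of the expression over $X\subseteq Y$ with $|X|\ge p-q$. Then $\mathrm{OPT}=V(P^+)$, and $V$ is the same function for all $T$ phenotypes. We compute it recursively, deleting one element at a time and storing the results. At most $\min\{\binom Nj,T\binom pj\}$ sets of size $j$ are visited, for $\max\{0,p-q\}\le j\le p$. This proves the upper bound in Theorem 3.

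## 4 HARDNESS RESULTS

### 4.1 A gap problem

For $0<\beta\le\alpha<1$, put

$$R(\alpha,\beta)=h(\beta)-\alpha h(\beta/\alpha)=h(\alpha)-(1-\beta)\,h\!\left(\frac{\alpha-\beta}{1-\beta}\right).$$

This continuous, positive function is the exponential growth rate of $\binom p{\beta p}/\binom{\alpha p}{\beta p}$.

**THEOREM 4.** *Assume Hypothesis M. Fix rational $0<\beta<\alpha<1$, a rational prevalence $0<\rho<1$, and $\varepsilon>0$. No algorithm with running time $O^*(2^{(R(\alpha,\beta)-\varepsilon)p})$ distinguishes the following cases.*

- **(Y)** *Some pattern is carried by at least $\alpha p$ positives and by no negative.*
- **(N)** *Every pattern carried by at least $\beta p$ positives is carried by at least $(1-\varepsilon)q$ negatives.*

*For any fixed $\kappa>0$, this holds even when $M\le2^{\kappa N}$ and the features are the states of two-state markers with no missing data.*

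Sections 4.2–4.5 prove this theorem, and Section 4.6 derives the lower bounds from it.

### 4.2 From formulas to games

Let $\psi$ be a $k$-CNF formula with $n$ variables and distinct clauses. Call $(\psi,f)$ *feasible* if some assignment violates exactly $f$ clauses. Max-$k$-SAT reduces to polynomially many feasibility questions. Throughout, $n$ is sufficiently large.

A *game* has a finite set of *cells*, and each cell $r$ has a finite alphabet $\Sigma_r$. The *length* of a set of cells is the sum of their values $\log|\Sigma_r|$. There are left and right questions. Each question has a set of cells as its *scope*, and an answer is an assignment to that scope. Some answers to each left question are marked *admissible*.

A referee draws a left question $u$ and a right question $v$ whose scope is contained in that of $u$. We write $u\sim v$ if the pair has positive probability. Two players each see one question. They win if the answer to $u$ is admissible and restricts to the answer to $v$. The *value* of the game is their best winning probability.

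**LEMMA 1.** *Fix $k\ge2$ and $\eta,\zeta>0$. In time $2^{\eta n}\mathrm{poly}(n)$, a pair $(\psi,f)$ can be turned into $\mathrm{poly}(n)$ games with the following properties.*

1. *The cells, questions, scopes and referee's distribution depend only on $k,\eta,\zeta$. The left question is uniform, and every cell lies in a left scope.*
2. *The set of all cells has length at most $(1+\eta)n$. Every scope has length at most $\eta n$.*
3. *If $(\psi,f)$ is feasible, then in one of the games some assignment to all cells is admissible on every left scope.*
4. *If $(\psi,f)$ is infeasible, every game has value at most $\zeta$.*

The proof is in Appendix A.

### 4.3 From games to cohorts

Write $R=R(\alpha,\beta)$. Decreasing $\varepsilon$ only strengthens Theorem 4, so assume $\varepsilon<R$. Set

$$\pi=\frac{\alpha-\beta}{1-\beta},\qquad\theta=\log\frac1\pi,\qquad\Lambda=\frac1\beta+3\theta.$$

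Let $\eta<1/2$ be a small constant, independent of $k$, and put $\eta'=(\theta+1)\eta$. We require $\eta'<\min\{R,2^{-\Lambda}\}$. Apply Lemma 1 with $\zeta<\varepsilon^2\eta/(4\Lambda)$.

Choose $p$ so that $\alpha p$, $s=\beta p$ and $q=(1-\rho)p/\rho$ are integers and $n\le\theta s\le n+O(1)$. Then

$$\Lambda s\ge p+3n.\tag{2}$$

Fix one game. Let $U$ be its set of left questions, and let $\mu(v)>0$ be the probability of the right question $v$. We create two kinds of *tokens*:

- a cell token $(r,z)$ for each cell $r$ and each $z\in\Sigma_r$, of mass $(\log|\Sigma_r|)/s$;
- an answer token $(v,z)$ for each right question $v$ and each answer $z$ to it, of mass $\eta\mu(v)$.

A token of mass $w$ *spares* each positive with probability $2^{-w}$, independently over all tokens and positives. Sampling these probabilities to $n^2$ bits causes a negligible error, which we ignore.

There is a *main feature* $(u,z)$ for each admissible answer $z$ to a left question $u$. Its tokens are the cell tokens $(r,z_r)$ for $r$ in the scope of $u$, and the answer tokens $(v,z|_v)$ for $v\sim u$. A positive has this feature exactly when all these tokens spare it.

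The negatives are divided as evenly as possible into groups indexed by $U$. A negative has the feature $(u,z)$ exactly when it is outside group $u$.

Finally, we add the complement of every main feature, so that each pair forms a two-state marker. There are $O(2^{\eta n})$ tokens and features, which is below $2^{\kappa N}$ for small $\eta$.

### 4.4 Analysis of the cohort

**LEMMA 2.** *For the game in part 3 of Lemma 1, the cohort satisfies (Y) with probability at least $\omega=2^{(R-\eta')p-n}/n^2$.*

*Proof.* Let $y$ be the assignment, and take the pattern $\{(u,y|_u):u\in U\}$. No negative carries it. It involves one token per cell and one per right question, of total mass at most $(1+\eta)n/s+\eta\le\theta+\eta'$. Hence the positives carry it independently, each with probability at least $\pi2^{-\eta'}$.

By monotonicity of the binomial tail, at least $\alpha p$ positives carry it with probability at least

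$$\binom p{\alpha p}\pi^{\alpha p}(1-\pi)^{(1-\alpha)p}\,2^{-\eta'p}.$$

We have $\alpha=\beta+(1-\beta)\pi$ and $1-\alpha=(1-\beta)(1-\pi)$. The logarithm of the bound is therefore at least

$$p\,[h(\alpha)-\beta\theta-(1-\beta)h(\pi)-\eta']-\log(p+1)=(R-\eta')p-\theta s-\log(p+1).$$

The claim follows from $\theta s\le n+O(1)$. ∎

**LEMMA 3.** *For a game of value at most $\zeta$, the cohort satisfies (N) with probability at least $1-2^{-2n}$.*

*Proof.* We first exclude three unlikely events. Fix a set $X$ of $s$ positives, and say that a token spares $X$ if it spares every member.

*Many cell tokens spare $X$.* A token of cell $r$ spares $X$ with probability exactly $1/|\Sigma_r|$. So $p$ or more of them do so with probability at most $\binom{|\Sigma_r|}{p}|\Sigma_r|^{-p}\le1/p!$.

*Many eligible answer tokens spare $X$.* Condition on the cell tokens, and suppose that fewer than $p$ spare $X$ in each cell. Call an answer token $(v,z)$ *eligible* if $(r,z_r)$ spares $X$ for every $r$ in the scope of $v$. The numbers of cells and questions are constant, so only $p^{O(1)}$ tokens are eligible.

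Suppose that the eligible tokens sparing $X$ have total mass at least $\Lambda$. Each answer token has mass bounded below by a positive constant, so some $O(1)$ of them already have mass at least $\Lambda$. There are $p^{O(1)}$ such subfamilies of eligible tokens. All tokens of a given subfamily spare $X$ with probability at most $2^{-\Lambda s}$.

By (2), the probability that either event occurs for some $X$ is at most

$$2^p\left(O(1)/p!+p^{O(1)}2^{-p-3n}\right)=o(2^{-2n}).$$

*A complementary feature has $s$ positive carriers.* The tokens of a main feature have total mass at most $\eta n/s+\eta\le\eta'$. Each positive thus lacks it with probability at most $\eta'\le2^{-\Lambda}$. The event has probability at most $M2^p2^{-\Lambda s}=o(2^{-2n})$.

Now suppose that none of these events occurs. Let $S$ be a pattern carried by a set $X$ of $s$ positives. Then $S$ contains only main features. Let $U'$ be the set of their left questions, and choose one feature $(u,z_u)\in S$ for each $u\in U'$. Put

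$$L_v=\{z_u|_v:\ u\in U',\ u\sim v\}.$$

Every token $(v,z)$ with $z\in L_v$ is eligible and spares $X$. Hence $\mathbb E|L_v|<\Lambda/\eta$.

Let the left player answer $z_u$ when $u\in U'$, and let the right player answer with a uniform member of $L_v$ when this set is nonempty. By the Cauchy–Schwarz inequality,

$$\zeta\ge\mathbb E\!\left[\frac{\mathbf 1_{u\in U'}}{|L_v|}\right]\ge\frac\eta\Lambda\left(\frac{|U'|}{|U|}\right)^2,$$

where the fraction is read as zero for $u\notin U'$. Thus $|U'|<\varepsilon|U|/2$. The pattern excludes at most $|U'|\lceil q/|U|\rceil\le\varepsilon q$ negatives. ∎

### 4.5 Proof of Theorem 4

Suppose that the algorithm exists. We enforce its time bound on all inputs and reduce its error to $2^{-2n}$ by majority vote. For each game, generate $\lceil n/\omega\rceil$ independent cohorts and run the algorithm on each. Declare $(\psi,f)$ feasible if any answer is (Y).

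If the pair is feasible, Lemma 2 shows that some cohort satisfies (Y) with probability $1-o(1)$. There are at most $2^n\mathrm{poly}(n)$ cohorts. So if the pair is infeasible, Lemma 3 shows that with probability $1-o(1)$ all of them satisfy (N) and are answered correctly.

The total time is

$$\mathrm{poly}(n)\cdot2^{\,n-(R-\eta')p}\cdot2^{(R-\varepsilon)p}\cdot2^{O(\eta n)}=\mathrm{poly}(n)\cdot2^{\,n-\varepsilon p+O(\eta n)}.$$

The constant in $O(\eta n)$ depends on $\alpha$, $\beta$ and the algorithm, but not on $k$ or $\eta$. Also $p\ge n/(\beta\theta)$. For small enough $\eta$, Max-$k$-SAT is therefore solved in time $O(2^{(1-\varepsilon/(2\beta\theta))n})$ for every $k$. This contradicts Hypothesis M. ∎

### 4.6 The two scores

*Lower bound in Theorem 1.* Put

$$\beta_0=1-\frac{\min\{1-\rho,(\rho+\delta)/2\}}{\rho},\qquad\alpha_0=\beta_0+\frac\delta\rho.$$

Then $0<\beta_0\le\alpha_0<1$ and $\beta_0p\ge p-q$. Identity (1) gives $\rho R(\alpha_0,\beta_0)=A(\rho,\delta)$.

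Choose rationals $\beta>\beta_0$ and $\alpha>\beta+\delta/\rho$, arbitrarily close to $\beta_0$ and $\alpha_0$. Take $\varepsilon$ so small that $p-(1-\varepsilon)q\le\beta p$. In case (N), every pattern has weight at most $\beta p$. In case (Y), $\mathrm{OPT}-\delta N>\beta p$. An approximation algorithm thus distinguishes the two cases. Theorem 4 and the continuity of $R$ complete the proof. ∎

*Lower bound in Corollary 1.* At $\rho=1/(1+\varphi^{-2})$ we have $A(\rho,0)=\rho h(\varphi^{-2})=\log\varphi$. Apply Theorem 1 at nearby rational prevalences. ∎

*Lower bound in Theorem 2.* Take $\beta=1/2$ and $\alpha$ slightly larger, so that $R$ is arbitrarily close to 1. In case (Y), the best score is at most $H=\mathrm{HG}(\alpha p,0)\le\rho^{\alpha p}$.

In case (N), a pattern with $a<\beta p$ positive carriers has score at least $\mathrm{HG}(a,0)>H$. Any other pattern has $b\ge(1-\varepsilon)q$ negative carriers. Its score is at least the probability that the last $q-b$ individuals in a random ordering are negative. For $\varepsilon\le1/2$, this is at least $((1-\rho)/2)^{\varepsilon q}$, which exceeds $\rho^{\alpha p}$ for small $\varepsilon$. The best score thus distinguishes the two cases. ∎

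## 5 CONCLUSIONS

Under Hypothesis M, simple searches over sets of positives attain the best base for DP among algorithms that are polynomial in the number of features. This remains true when an error proportional to the cohort size is allowed, and, for exact solution, when the phenotypes are randomly permuted.

Yosef *et al.* discard features present in more than 60% of the cohort. For exact DP with this restriction, searching among the carriers of each feature in turn takes time $O^*(\varphi^{0.6N})$. This base is again optimal under Hypothesis M, since any instance can be padded with negatives that have no features.

Two questions remain open. Our lower bounds do not cover instances with only polynomially many features. We also do not know whether Hypothesis M can be replaced by the hardness of general circuit satisfiability.

## REFERENCES

Abboud,A., Bringmann,K., Dell,H. and Nederlof,J. (2018) More consequences of falsifying SETH and the orthogonal vectors conjecture. *Proc. STOC*.

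Alman,J., Li,B., Pant,N., Pratt,K. and Williams,R. (2026) Finding hypercliques faster than brute force. arXiv:2611.05082.

Ben-Sasson,E. and Sudan,M. (2006) Robust locally testable codes and products of codes. *Random Struct. Algor.*, **28**, 387–402.

Cygan,M. *et al.* (2016) On problems as hard as CNF-SAT. *ACM Trans. Algorithms*, **12**, article 41.

Dinur,I. and Steurer,D. (2014) Analytical approach to parallel repetition. *Proc. STOC*. arXiv:1305.1979.

Esmer,B.C., Kulik,A., Marx,D., Neuen,D. and Sharma,R. (2022) Faster exponential-time approximation algorithms using approximate monotone local search. arXiv:2206.13481.

Esmer,B.C., Kulik,A., Marx,D., Neuen,D. and Sharma,R. (2023) Optimally repurposing existing algorithms to obtain exponential-time approximations. arXiv:2306.15331.

Feldman,V. (2006) Optimal hardness results for maximizing agreements with monomials. ECCC TR06-032.

Feldman,V., Guruswami,V., Raghavendra,P. and Wu,Y. (2012) Agnostic learning of monomials by halfspaces is hard. *SIAM J. Comput.*, **41**, 1558–1590.

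Fischer,N. (2026) The hyperclique hypothesis is false. arXiv:2611.03880.

Garriga,G.C., Kralj,P. and Lavrač,N. (2008) Closed sets for labeled data. *J. Mach. Learn. Res.*, **9**, 559–580.

Guruswami,V., Lin,B., Ren,X., Sun,Y. and Wu,K. (2024) Parameterized inapproximability hypothesis under ETH. *Proc. STOC*. arXiv:2311.16587.

Kuznetsov,A.V. and Tsybakov,B.S. (1974) Coding in a memory with defective cells. *Probl. Peredachi Inf.*, **10**(2), 52–60.

Llinares-López,F., Sugiyama,M., Papaxanthos,L. and Borgwardt,K.M. (2015) Fast and memory-efficient significant pattern mining via permutation testing. *Proc. KDD*. arXiv:1502.04315.

Meir,O. (2013) IP = PSPACE using error-correcting codes. *SIAM J. Comput.*, **42**, 380–403.

MIT Hardness Group *et al.* (2026) ETH is dead, long live SH. arXiv:2611.02650.

Rao,A. (2011) Parallel repetition in projection games and a concentration bound. *SIAM J. Comput.*, **40**, 1871–1891.

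Ron-Zewi,N. and Rothblum,R.D. (2020) Local proofs approaching the witness length. *Proc. FOCS*.

Viderman,M. (2015) A combination of testability and decodability by tensor products. *Random Struct. Algor.*, **46**, 572–598.

Williams,R. (2005) A new algorithm for optimal 2-constraint satisfaction and its implications. *Theor. Comput. Sci.*, **348**, 357–365.

Yosef,N. *et al.* (2007) A supervised approach for identifying discriminating genotype patterns and its application to breast cancer data. *Bioinformatics*, **23**, e91–e98.

## APPENDIX A

### Construction of the game

We prove Lemma 1. The consistency argument for planes follows Ben-Sasson and Sudan (2006) and Viderman (2015). Checking sums through tensor codes is an idea of Meir (2013), used at high rate by Ron-Zewi and Rothblum (2020). Encoding long vectors coordinatewise by a code of constant length follows Guruswami *et al.* (2024).

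We use the following parallel repetition theorem (Rao, 2011), in the form given by Dinur and Steurer (2014, Corollary 1.2). A *projection game* is one in which, for each pair of questions, each left answer is compatible with at most one right answer. If such a game has value at most $1-\xi$, then $t$ independent copies played in parallel have value at most $(1-\xi^2/16)^t$.

**The polynomial.** For a clause $C$, let $v_C(x)$ be the product of factors $x_i$ or $1-x_i$ that indicates its violation. Put

$$g(x)=\sum_ix_i^2(1-x_i)^2+\Big(\sum_Cv_C(x)-f\Big)^2.$$

The rational zeros of $g$ are exactly the Boolean assignments that violate $f$ clauses. Its degree is at most $d=2k$. Its coefficients are integers whose absolute values sum to some $W=\mathrm{poly}(n)$.

**The code.** Let $m$ be a large constant. Put

$$\Delta=\lceil m/\log^3m\rceil,\qquad\gamma=\Delta/m,\qquad m_0=m-\Delta\lceil\log m\rceil.$$

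By the Gilbert–Varshamov bound, there is a binary linear code of length $m$, dimension $m_0$ and distance at least $\Delta$. After permuting coordinates, it has an $m\times m_0$ generator matrix $\Gamma$ whose first $m_0$ rows form the identity.

Regard $\Gamma$ as a rational $0/1$ matrix, with column space $\mathcal C$. This space also has distance at least $\Delta$. Indeed, a nonzero rational message can be scaled to an integer vector with an odd entry, and its encoding then has at least $\Delta$ odd entries.

**The cells.** Put $\ell=\lceil n/m_0^3\rceil$. Add unused variables and arrange $x$ as an array of vectors $x_{abc}\in\mathbb Q^\ell$, with $a,b,c\in[m_0]$. Its encoding is

$$\mathrm{Enc}(x)_{ijl}=\sum_{a,b,c}\Gamma_{ia}\Gamma_{jb}\Gamma_{lc}\,x_{abc}.$$

The cells are the points of $[m]^3$. Those in $[m_0]^3$ have alphabet $\{0,1\}^\ell$, and the others have alphabet $\{0,\dots,m^3\}^\ell$. These alphabets accommodate the encoding of every Boolean $x$. Since $m-m_0=O(m/\log^2m)$, the total length is $(1+O(1/\log m))n$.

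A *plane* is obtained by fixing one of the three coordinates, called its direction. An assignment to a plane is *legal* if every axis-parallel line in it belongs to $\mathcal C$, in each of the $\ell$ components.

Let $X_a=(x_{abc})_{b,c\le m_0}$. For an assignment $y$ to plane $i$ of direction 1, let $Y_i=(y_{ibc})_{b,c\le m_0}$. If this assignment agrees with $\mathrm{Enc}(x)$, then $Y_i=\sum_a\Gamma_{ia}X_a$.

**The tables.** Order the factors of each monomial of $g$, and group the monomials by the slices $X_a$ that contain their factors. This gives

$$g(x)=g_0+\sum_{e=1}^d\ \sum_{\mathbf a\in[m_0]^e}\Phi_{\mathbf a}(X_{a_1},\dots,X_{a_e}),$$

where each $\Phi_{\mathbf a}$ is an $e$-linear form with integer coefficients.

A *table* $\sigma$ gives an integer $\sigma(\mathbf a,\mathbf b)\in[-W,W]$ for every $e\le d$ and all $\mathbf a,\mathbf b\in[m_0]^e$, subject to

$$g_0+\sum_{\mathbf a}\sigma(\mathbf a,\mathbf a)=0.\tag{3}$$

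The entry is a guess for $\sigma_x(\mathbf a,\mathbf b)=\Phi_{\mathbf a}(X_{b_1},\dots,X_{b_e})$. A table has a constant number of entries, so there are $\mathrm{poly}(n)$ tables. We build one game for each.

**The basic game.** The left question consists of $d+2$ independent uniform planes: planes $i_1,\dots,i_d$ of direction 1, and one plane of each other direction. Its scope is their union. The right question is one of these $d+2$ planes, chosen at random.

A left answer is admissible if it is legal on each of these planes and, for all $e\le d$ and $\mathbf a\in[m_0]^e$,

$$\Phi_{\mathbf a}(Y_{i_1},\dots,Y_{i_e})=\sum_{\mathbf b}\Gamma_{i_1b_1}\cdots\Gamma_{i_eb_e}\,\sigma(\mathbf a,\mathbf b).\tag{4}$$

If $x$ is a Boolean zero of $g$, then $\sigma_x$ is a table. By multilinearity, $\mathrm{Enc}(x)$ is admissible for every left question of its game.

**Soundness.** Suppose that $g$ has no rational zero. Fix a table and deterministic strategies. We may assume that all right answers are legal, since an illegal answer never wins and can be replaced by zeros.

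Call a left question *bad* if the right player's answers on its planes do not combine into an admissible answer. Let $\nu$ be the fraction of bad questions. The players lose with probability at least $\nu/(d+2)$. We claim that $\nu\ge\gamma^{d+1}/(24d)$. Suppose otherwise.

Two planes *conflict* if their right answers differ on a common cell. There are at most $\nu m^2$ conflicting pairs for each of the three pairs of directions. Call a plane *heavy* if it has at least $\Delta/2$ conflicts, and *light* otherwise. The number of heavy planes is at most

$$12\nu m/\gamma<\gamma^dm/(2d)<\Delta.\tag{5}$$

Two conflicting planes differ in at least $\Delta$ cells of their common line. The plane of the third direction through any such cell conflicts with one of the two. Hence one of the two is heavy, and no two light planes conflict.

Let $I_1,I_2,I_3$ index the light planes in the three directions. Their answers define an array on $I_1\times I_2\times I_3$ whose lines are restrictions of words of $\mathcal C$. Componentwise, this array lies in the tensor product of the three restricted codes. It is therefore the restriction of $\mathrm{Enc}(x)$ for some rational $x$.

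By (5), restriction from $\mathcal C$ to each $I_j$ is injective. A legal assignment to a plane of direction 1 is thus determined by its entries on $I_2\times I_3$. It follows that every light plane of direction 1 agrees everywhere with $\mathrm{Enc}(x)$.

Since $g(x)\ne0$, equation (3) shows that $\sigma_x(\mathbf a,\cdot)\ne\sigma(\mathbf a,\cdot)$ for some $\mathbf a\in[m_0]^e$. The array

$$(i_1,\dots,i_e)\mapsto\sum_{\mathbf b}\Gamma_{i_1b_1}\cdots\Gamma_{i_eb_e}\,(\sigma_x-\sigma)(\mathbf a,\mathbf b)$$

is then a nonzero word of $\mathcal C^{\otimes e}$. At least a fraction $\gamma^e\ge\gamma^d$ of its entries are nonzero. When the chosen planes of direction 1 are light, a nonzero entry means that (4) fails. By (5), the probability that one of them is heavy is below $\gamma^d/2$. Hence $\nu>\gamma^d/2$, a contradiction.

The basic game therefore has value at most $1-\xi$, where $\xi=\gamma^{d+1}/(24d(d+2))$.

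**Repetition.** Play $t=\lceil16\xi^{-2}\ln(1/\zeta)\rceil$ copies in parallel, assuming as we may that $\zeta<1$. The scope of a tuple of questions is the union of their scopes. A left answer is admissible if all $t$ of its restrictions are. This only restricts the strategies of the usual repeated game, so the value is at most $\zeta$ in the infeasible case. The assignment $\mathrm{Enc}(x)$ still works in the feasible case.

For fixed $k$ and $\zeta$, we have $t=(\log m)^{O(1)}$. Every scope thus has length at most

$$t(d+2)m^2\ell\log(m^3+1)=n(\log m)^{O(1)}/m.$$

A large enough $m$ gives both bounds in part 2. The admissible answers can then be listed in time $2^{\eta n}\mathrm{poly}(n)$. ∎

## APPENDIX B

### Complexity of permuted phenotypes

We prove the lower bound in Theorem 3. We encode groups of variables by subsets of fixed size, as in Cygan *et al.* (2016). The encoding is random and many-to-one, as in codes for memories with defective cells (Kuznetsov and Tsybakov, 1974), so that it does not depend on which individuals are positive.

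**Local systems.** A *local system* has $n$ Boolean variables and at most $n/\log^3n$ constraints. Each constraint is a truth table on at most $n/\log^3n$ variables.

Max-$k$-SAT reduces to $2^{o(n)}$ local systems by the splitting method of Williams (2005). Divide the variables evenly into $\lceil\log^4n\rceil$ groups, and assign each clause to a $k$-tuple of groups containing its variables. Guess the number of satisfied clauses for every tuple, and impose these numbers as constraints. It therefore suffices to show that a faster algorithm for Theorem 3 solves local systems in time $2^{(1-\Omega(1))n}$.

**Parameters.** Write $B=B(\rho,\tau)$, and suppose that an algorithm runs in time $O^*(2^{(B-\varepsilon)N})$. It outputs $T$ numbers, so $\tau\le B-\varepsilon$. By continuity, we can choose rationals $x$ and $r$ with $\max\{0,2\rho-1\}<x<\rho$ and

$$B-\varepsilon/2<r<\min\{h(x),\ \tau+\rho h(x/\rho)\}.$$

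If $\tau>0$, we also require $r>\rho h(x/\rho)$. This is possible because $h(x)>\rho h(x/\rho)$.

Let $b=\log^2n+O(1)$ be an integer with $\rho b$ integral. Put $j=\lfloor xb\rfloor$ and $\ell=\lfloor rb\rfloor$.

**The graph.** The individuals form $L$ blocks of size $b$. There is one *variable block* for each group of $\ell$ variables, padding the last group, and one *guard block* for each constraint. Thus $N=Lb=(1+o(1))n/r$. Give every $j$-subset of every variable block an independent uniform label in $\{0,1\}^\ell$, read as an assignment to that group.

A feature *cuts* some blocks down to specified $j$-subsets. It is present in those subsets and in all other blocks. We include two kinds of features.

- For each variable block, we include every cut of that block alone.
- For each constraint, we include every joint cut of its guard block and the variable blocks it involves, provided that the labels satisfy the constraint.

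There are $2^{o(n)}$ features, and they can be listed in time $2^{o(n)}$.

**Regular phenotypes.** Call a phenotype *regular* if the number of positives in every block is within $b^{7/8}$ of $\rho b$. By Hoeffding's inequality for sampling without replacement, a random phenotype is regular with probability $1-o(1)$.

Fix a regular phenotype. An uncut block has weight below $j$, because $x>2\rho-1$. A cut block contributes at most $j$. So a pattern has weight at most $jL$, with equality only if its carriers in every block are exactly $j$ positives. In that case every guard block is cut, and all features that cut the same block use the same subset. The labels of these subsets then satisfy every constraint.

Conversely, fix a solution of the system. Call a regular phenotype *good* if every variable block has a $j$-subset of positives labelled according to that solution. For a good phenotype, these subsets and any $j$ positives from each guard block give a pattern of weight $jL$.

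We draw $T$ random phenotypes, run the algorithm, and accept if it reports weight $jL$ for a regular phenotype. An unsatisfiable system is accepted only if the algorithm errs. For a satisfiable system, it remains to show that some phenotype is good with probability $1-o(1)$. Put

$$p_0=\lfloor\rho b-b^{7/8}\rfloor,\qquad\lambda=\binom{p_0}{j}2^{-\ell}=2^{(\rho h(x/\rho)-r+o(1))b}.$$

**The case $\tau=0$.** Here $\lambda=2^{\Omega(b)}$. For a fixed regular phenotype, a variable block lacks the required subset with probability at most $e^{-\lambda}$ over the labels. A union bound over the blocks suffices.

**The case $\tau>0$.** Here $\lambda<1$. In one variable block, let $Z$ be the fraction of $p_0$-subsets that contain a correctly labelled $j$-subset. Then $\mathbb EZ\ge1-e^{-\lambda}\ge\lambda/2$.

The variable $Z$ depends on $\binom bj$ independent indicators of mean $2^{-\ell}$. Changing one indicator changes $Z$ by at most $\binom{p_0}j/\binom bj$. The Efron–Stein inequality gives

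$$\operatorname{Var}Z\le\lambda^2\,2^\ell\Big/\binom bj=\lambda^22^{-\Omega(b)},$$

since $r<h(x)$. By Chebyshev's inequality, with probability $1-o(1)$ we have $Z\ge\lambda/4$ in every variable block.

Fix such labels. Given the numbers of positives in the blocks, the sets of positives in different blocks are independent and uniform. Hence a random phenotype is good with probability at least

$$(1-o(1))(\lambda/4)^L=2^{(\rho h(x/\rho)-r-o(1))N}.$$

Since $r<\tau+\rho h(x/\rho)$, one of the $T$ independent phenotypes is good with probability $1-o(1)$.

In both cases we decide the system correctly with probability at least $2/3-o(1)$, which majority vote amplifies. The time is $2^{(B-\varepsilon+o(1))n/r}\le2^{(1-\varepsilon/2+o(1))n}$. This contradicts Hypothesis M. ∎
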